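# Universal strong consistency of the spatial kernel rule under a single correlation condition, with an optimal exponential bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Younso, Kanaya and Azhari (2020) proved that a kernel rule for classifying missing sites is strongly consistent when the random field is polynomially β-mixing and its pair densities satisfy a boundedness condition. We remove the density condition and replace β-mixing by the requirement that one interlaced maximal correlation coefficient be smaller than 1. The bandwidth condition remains that of the independent case. With $m$ training sites, an excess risk larger than $\epsilon$ eventually has probability at most $3\exp(-c\epsilon\sqrt m)$, and a stationary example shows that the order $\sqrt m$ cannot be improved. Strong consistency is also proved for data-driven bandwidths.

**Keywords** Kernel rule, Random field, Maximal correlation, Concentration inequality, Universal consistency

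## 1. Introduction

When the features of a site are lost, as happens to a pixel hidden by a cloud, its class has to be inferred from the surrounding sites. A kernel rule for this task was introduced in [16], and its strong consistency was proved in [18] under a density condition and a polynomial β-mixing rate. Related spatial results, for functional data and for nearest neighbors, are given in [17] and [19]. For independent data, the kernel rule is strongly consistent for every distribution [12]. Our purpose is to obtain a distribution-free theorem of this kind for random fields, with no decay imposed on the mixing coefficients.

Kernel estimation under maximal correlation conditions has mainly been studied for sequences. Uniform convergence of the regression estimate is considered in [2], and fixed designs in [15]. For bounded densities and ρ-mixing sequences satisfying a rate condition, [20] obtains the almost sure rate $(|\log h|/(nh))^{1/2}$. Recently, [10] obtained sharp learning bounds under Dobrushin's condition for classes of finite VC dimension. To our knowledge, none of the existing results gives universal strong consistency in the setting below.

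Let $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ be a random field with values in $\mathbb R^d\times\{0,\dots,M\}$. Fix a finite nonempty vicinity $\nu\subset\mathbb Z^N\setminus\{\mathbf 0\}$ and put
$$X_{(\mathbf i)}=(X_{\mathbf j})_{\mathbf j\in\mathbf i+\nu}\in\mathbb R^{\tilde d},\qquad \tilde d=d\,\mathrm{card}(\nu),\qquad Z_{\mathbf i}=(X_{(\mathbf i)},Y_{\mathbf i}).$$
We suppose throughout that all $Z_{\mathbf i}$ have the law of one pair $(X,Y)$. No further stationarity is needed. Let $\mu$ be the law of $X$ and let $\eta_k(x)=\mathbb P(Y=k\mid X=x)$. A rule $g$ has risk $L(g)=\mathbb P\{g(X)\ne Y\}$. The smallest risk $L^*$ is attained by $g^*(x)=\arg\max_k\eta_k(x)$.

For $\mathbf n=(n_1,\dots,n_N)$, let $\mathcal I_{\mathbf n}=\prod_{u=1}^N\{1,\dots,n_u\}$ and $\widehat{\mathbf n}=n_1\cdots n_N$. The expressions "$\mathbf n\to\infty$" and "$\mathbf n$ large" refer to $\min_u n_u$. The pairs $Z_{\mathbf i}$ are observed on a nonempty deterministic set $\mathcal J_{\mathbf n}\subset\mathcal I_{\mathbf n}$ with $m_{\mathbf n}$ elements. For a kernel $K\ge0$ and a bandwidth $b>0$, write $K_b(x)=K(x/b)$. The rule of [16,18] is
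$$g_{\mathbf n,b}(x)=\arg\max_{0\le k\le M}\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\mathbb 1_{\{Y_{\mathbf i}=k\}}K_b(x-X_{(\mathbf i)}),\tag{1.1}$$
with ties resolved in favor of the smallest label. Put $L_{\mathbf n}(b)=L(g_{\mathbf n,b})$, and $L_{\mathbf n}=L_{\mathbf n}(b_{\mathbf n})$ for deterministic bandwidths $b_{\mathbf n}$.

**Definition 1.1.** The rule is *strongly consistent* if $L_{\mathbf n}\to L^*$ almost surely as $\mathbf n\to\infty$. The consistency is *universal* if it requires no condition on the law of $(X,Y)$.

**Remark 1.1.** The risk $L_{\mathbf n}$ is the conditional error probability on a test pair independent of the training data. This is the quantity controlled by the proof in [18].

## 2. Notation and general hypotheses

For σ-fields $\mathcal A$ and $\mathcal B$, put
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad \rho(\mathcal A,\mathcal B)=\sup_{f\in L^2(\mathcal A),\,f'\in L^2(\mathcal B)}|\mathrm{corr}(f,f')|,$$
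where the correlation with a constant is 0. Let $\beta(\mathcal A,\mathcal B)$ be the total variation distance between the joint law on $\mathcal A\otimes\mathcal B$ and the product of its marginals. One always has $\alpha\le1/4$, $\rho\le1$, $2\alpha\le\beta\le1$ and $4\alpha\le\rho$.

Distances between sites are measured with $|\mathbf i|=\max_u|i_u|$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{\tilde d}$. Let $\mathcal B(E)=\sigma\{(X_{\mathbf i},Y_{\mathbf i}):\mathbf i\in E\}$.

**Definition 2.1.** For $t\ge1$, let $\rho^*(t)$ be the supremum of $\rho(\mathcal B(E),\mathcal B(E'))$ over finite sets $E,E'$ with $\mathrm{dist}(E,E')\ge t$. Define $\alpha^*(t)$ and $\beta^*(t)$ in the same way.

In [18], the field is called *strongly mixing* if $\alpha^*(t)\to0$, and *β-mixing* if $\beta^*(t)\to0$. We also use a smaller coefficient, due to Bradley (see [8]).

**Definition 2.2.** Let $\rho'(t)$ be the supremum of $\rho(\mathcal B(E),\mathcal B(E'))$ over finite sets $E,E'$ for which some coordinate $u$ satisfies $|i_u-i'_u|\ge t$ for all $\mathbf i\in E$ and $\mathbf i'\in E'$.

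**Assumption 1.** The Borel kernel $K$ is regular: for some $c_0,\delta>0$, we have $K(x)\ge c_0$ when $\|x\|\le\delta$, and $\int\sup_{\|u-v\|\le\delta}K(u)\,dv<\infty$.

**Assumption 2.** There are an integer $t_0\ge1$ and $r\in[0,1)$ such that $\rho^*(t_0)\le r$.

**Assumption 2′.** There are an integer $t_0\ge1$ and $r\in[0,1)$ such that $\rho'(t_0)\le r$.

Assumption 2 implies Assumption 2′. The latter suffices for strong consistency, and the former gives the optimal bound. To treat them together, put
$$s_{\mathbf n}=m_{\mathbf n}\ \text{ under Assumption 2},\qquad s_{\mathbf n}=\frac{m_{\mathbf n}}{\widehat{\mathbf n}}\max_un_u\ \text{ under Assumption 2}'.$$
We also set $p=t_0+\mathrm{diam}(\nu\cup\{\mathbf 0\})$ and $\Lambda=\{p(1+r)/(1-r)\}^N$.

The function $q_b(x)=\mathbb EK_b(x-X)$ is positive on the support of $\mu$, to which $x$ is restricted from now on. Define
$$w_b(x,u)=\frac{K_b(x-u)}{q_b(x)},\qquad T_bf(x)=\int w_b(x,u)f(u)\,\mu(du),$$
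$$\Delta(b)=\sum_{k=0}^M\int|T_b\eta_k-\eta_k|\,d\mu,\qquad W(m,b)=\int\min\{1,(mq_b)^{-1/2}\}\,d\mu .$$

## 3. Preliminary lemmas

The first lemma goes back to Bradley [5,7]. It serves only to compare hypotheses, and we recall his argument.

**Lemma 3.1.** *Suppose the field is strictly stationary and mixing in the ergodic-theoretic sense, the latter being automatic if $\alpha^*(t)\to0$. Then, for every $t\ge1$,*
$$\rho^*(t)\le\sin(2\pi\alpha^*(t))\qquad\text{and}\qquad\beta^*(t)\in\{0,1\}.$$

*Proof.* Let $E,E'$ be finite with $\mathrm{dist}(E,E')\ge t$. Let $f,f'$ be standardized simple random variables, measurable with respect to $\mathcal B(E)$ and $\mathcal B(E')$. Choose $k$ translations one after another, each far from the preceding ones. The union of the translates of $E$ is then at distance at least $t$ from the union of the translates of $E'$. By mixing, the $k$ translates of $(f,f')$ can be made arbitrarily close in law to i.i.d. copies $(f_j,f_j')_{j\le k}$. Hence the α and β coefficients between $(f_j)_{j\le k}$ and $(f'_j)_{j\le k}$ are at most $\alpha^*(t)$ and $\beta^*(t)$.

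Let $k\to\infty$. By the central limit theorem and the Gaussian quadrant formula, the covariance of the indicators of $\{\sum f_j>0\}$ and $\{\sum f_j'>0\}$ tends to $(2\pi)^{-1}\arcsin\mathrm{corr}(f,f')$. This proves the first claim. The total variation distance between the $k$th powers of two distinct laws tends to 1. So $\beta^*(t)<1$ forces $f$ and $f'$ to be independent, which proves the second. □

Call σ-fields $\mathcal F_1,\dots,\mathcal F_n$ *$r$-split* if $\rho(\bigvee_{i\in E}\mathcal F_i,\bigvee_{i\notin E}\mathcal F_i)\le r$ for every $E\subset\{1,\dots,n\}$.

Part (i) of the next lemma is Bradley's variance inequality [6]. Part (ii) is our main tool, and we have not found it in the literature. Its proof combines the random splitting used in [6,9] with the standard passage from a variance inequality to exponential moments ([1], [4, Section 3.6]).

**Lemma 3.2.** *Let $\mathcal F_1,\dots,\mathcal F_n$ be $r$-split, with $r<1$.*

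*(i) If $f_i\in L^2(\mathcal F_i)$, then $\mathrm{Var}(\sum_i f_i)\le\frac{1+r}{1-r}\sum_i\mathrm{Var}f_i$.*

*(ii) Let $\xi_i$ be $\mathcal F_i$-measurable with values in a separable Banach space $\mathbb B$. Suppose $\|\xi_i\|_{\mathbb B}\le c_i$ and $\sum_ic_i^2\le\sigma^2$, where $\sigma>0$. If $\mathbb E\|\sum_{i\in E}\xi_i\|_{\mathbb B}\le\Gamma$ for every $E$, then*
$$\mathbb E\exp\Big\{\frac{\sqrt{1-r}}{2\sigma}\Big(\Big\|\sum_{i=1}^n\xi_i\Big\|_{\mathbb B}-2\Gamma\Big)\Big\}\le3 .$$

*Proof.* Write $\langle\cdot\rangle$ for the average over the $2^n$ sets $E$. If $A_E\in L^2(\bigvee_{i\in E}\mathcal F_i)$ for each $E$, then
$$2|\mathrm{cov}(A_E,A_{E^c})|\le r(\mathrm{Var}A_E+\mathrm{Var}A_{E^c}).\tag{3.1}$$

(i) Take $A_E=\sum_{i\in E}f_i$. By (3.1), $\mathrm{Var}(A_E+A_{E^c})\le\frac{1+r}{1-r}\mathrm{Var}(A_E-A_{E^c})$. Averaging over $E$ cancels the cross terms on the right.

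(ii) Let $G_E=\|\sum_{i\in E}\xi_i\|_{\mathbb B}$ and $\Phi(\lambda)=\mathbb E\langle e^{\lambda G_E}\rangle$. For $\lambda>0$ put
$$A_E=e^{\lambda G_E/2},\qquad H=\langle A_E\rangle,\qquad v=\mathbb E\langle(A_E-H)^2\rangle .$$
By (3.1) and the symmetry between $E$ and $E^c$,
$$2(1-r)\langle\mathrm{Var}A_E\rangle\le\mathbb E\langle(A_E-A_{E^c})^2\rangle\le4v .$$
Jensen's inequality gives $\langle(\mathbb EA_E-\mathbb EH)^2\rangle\le v$. Therefore
$$\Phi(\lambda)-\Phi(\lambda/2)^2=\langle\mathrm{Var}A_E\rangle+\langle(\mathbb EA_E-\mathbb EH)^2\rangle\le\frac{3v}{1-r}.\tag{3.2}$$

We bound $v$ with the $\xi_i$ held fixed. Under $\langle\cdot\rangle$ the indicators $\mathbb 1_{\{i\in E\}}$ are independent, so the Efron–Stein inequality on the discrete cube [4, Theorem 3.1] gives
$$\langle(A_E-H)^2\rangle\le\frac12\sum_i\big\langle(A_E-A_{E\triangle\{i\}})_+^2\big\rangle .$$
Since $|G_E-G_{E\triangle\{i\}}|\le c_i$, we have $(A_E-A_{E\triangle\{i\}})_+\le\lambda c_iA_E/2$. Thus $v\le\lambda^2\sigma^2\Phi(\lambda)/8$.

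Take $\lambda=\lambda_j=2^{-j}\sqrt{1-r}/\sigma$ in (3.2). Since $1-\frac38 4^{-j}\ge(5/8)^{4^{-j}}$, we obtain
$$\Phi(\lambda_j)\le(8/5)^{4^{-j}}\Phi(\lambda_{j+1})^2,\qquad j\ge0 .$$
Iteration gives $\Phi(\lambda_0)\le(8/5)^2\Phi(\lambda_j)^{2^j}$. The $G_E$ are bounded, so $\Phi(\lambda_j)^{2^j}\to\exp(\lambda_0\mathbb E\langle G_E\rangle)$. Hence $\Phi(\lambda_0)\le3e^{\lambda_0\Gamma}$.

Finally, averaging $\|\sum_i\xi_i\|_{\mathbb B}\le G_E+G_{E^c}$ gives $\frac12\|\sum_i\xi_i\|_{\mathbb B}\le\langle G_E\rangle$. By Jensen's inequality, $\mathbb E\exp(\frac{\lambda_0}2\|\sum_i\xi_i\|_{\mathbb B})\le\Phi(\lambda_0)$, and (ii) follows. □

**Lemma 3.3.** *Let Assumption 2 or 2′ hold.*

*(i) For every finite $E\subset\mathbb Z^N$ and square integrable $f$,*
$$\mathrm{Var}\sum_{\mathbf i\in E}f(Z_{\mathbf i})\le\Lambda\,\mathrm{card}(E)\,\mathrm{Var}f(X,Y).$$

*(ii) Let $\phi$ be measurable with values in a separable Banach space $\mathbb B$, with $\|\phi\|_{\mathbb B}\le a$. Put $\Gamma=\max_{E\subset\mathcal J_{\mathbf n}}\mathbb E\|\sum_{\mathbf i\in E}\phi(Z_{\mathbf i})\|_{\mathbb B}$. Then, for $t>0$,*
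$$\mathbb P\Big\{\Big\|\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\phi(Z_{\mathbf i})\Big\|_{\mathbb B}>2p^N\Gamma+m_{\mathbf n}t\Big\}\le3\exp\Big(-\frac{\sqrt{1-r}}{2ap^{N/2}}\,t\sqrt{s_{\mathbf n}}\Big).$$

*Proof.* Take a finite subset of a residue class modulo $p\mathbb Z^N$ and cut it into slices according to the value of one coordinate. The variable $Z_{\mathbf i}$ depends only on the sites $\mathbf i+(\nu\cup\{\mathbf 0\})$. By the choice of $p$, the σ-fields generated by the $Z_{\mathbf i}$ in the different slices are therefore $r$-split. Under Assumption 2, the individual σ-fields $\sigma(Z_{\mathbf i})$ are $r$-split as well.

(i) Within each residue class, apply Lemma 3.2(i) to the slices in the first coordinate, then within each slice to the second coordinate, and so on. This produces the factor $\{(1+r)/(1-r)\}^N$. Combining the classes by the Cauchy–Schwarz inequality produces the factor $p^N$.

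(ii) Let $E_1,\dots,E_P$, with $P\le p^N$, be the nonempty intersections of $\mathcal J_{\mathbf n}$ with residue classes. Divide each $E_k$ into single sites under Assumption 2. Under Assumption 2′, divide it into slices in a coordinate $u$ that maximizes $n_u$. In both cases each piece has at most $m_{\mathbf n}/s_{\mathbf n}$ sites. So Lemma 3.2(ii) applies to $S_k=\sum_{\mathbf i\in E_k}\phi(Z_{\mathbf i})$ with
$$\sigma_k=a\{\mathrm{card}(E_k)\,m_{\mathbf n}/s_{\mathbf n}\}^{1/2}.$$
Moreover, $\sigma:=\sum_k\sigma_k\le ap^{N/2}m_{\mathbf n}/\sqrt{s_{\mathbf n}}$. Convexity of the exponential, with weights $\sigma_k/\sigma$, gives
$$\mathbb E\exp\Big\{\frac{\sqrt{1-r}}{2\sigma}\sum_{k=1}^P(\|S_k\|_{\mathbb B}-2\Gamma)\Big\}\le3 .$$
The triangle inequality and Markov's inequality complete the proof. □

The last lemma collects classical facts from [12] (see also [11, Chapter 10]).

**Lemma 3.4.** *Under Assumption 1, $K$ is bounded and the following hold for every law of $(X,Y)$.*

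*(i) $\sup_{b,u}\int w_b(x,u)\mu(dx)\le\kappa$, where $\kappa\in[1,\infty)$ depends only on $K$.*

*(ii) $\Delta(b)\to0$ as $b\to0$.*

*(iii) For $R>0$ and $b\le1$, $W(m,b)\le\mu\{\|x\|>R\}+C_R(mb^{\tilde d})^{-1/2}$, where $C_R$ depends only on $R$ and $K$.*

*Proof.* Partition $\mathbb R^{\tilde d}$ into congruent half-open cubes $Q$ of diameter $\delta$, and put $k_Q=\sup_QK$. Assumption 1 gives $\sum_Qk_Q<\infty$, so $K$ is bounded. For $x\in u+bQ$ we have
$$K_b(x-u)\le k_Q,\qquad q_b(x)\ge c_0\,\mu(u+bQ).\tag{3.3}$$
This proves (i) with $\kappa=c_0^{-1}\sum_Qk_Q$.

If $f$ is uniformly continuous with values in $[0,1]$ and $a>0$, then (3.3) also gives
$$\int|T_bf-f|\,d\mu\le\sup_{\|x-u\|\le a}|f(x)-f(u)|+c_0^{-1}\sum_{Q\not\subset\{\|x\|\le a/b\}}k_Q .$$
Letting $b\to0$ and then $a\to0$ shows that $T_bf\to f$ in $L^1(\mu)$. Such functions approximate each $\eta_k$ in $L^1(\mu)$, and $T_b$ has norm at most $\kappa$ on that space. This proves (ii).

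By (3.3), $\int_{bQ}q_b^{-1}d\mu\le c_0^{-1}$. The ball $\{\|x\|\le R\}$ meets $O(b^{-\tilde d})$ cubes $bQ$, so (iii) follows from the Cauchy–Schwarz inequality. □

## 4. Main results

**Theorem 4.1.** *Let Assumption 1 and either Assumption 2 or 2′ hold. There are constants $c,C>0$, depending only on $K,M,N,p,r$, such that for every law of $(X,Y)$, every $\mathbf n$ and all $b,t>0$,*
$$\mathbb P\{L_{\mathbf n}(b)-L^*>\Delta(b)+CW(m_{\mathbf n},b)+t\}\le3e^{-ct\sqrt{s_{\mathbf n}}}.\tag{4.1}$$
*If $b_{\mathbf n}\to0$ and $m_{\mathbf n}b_{\mathbf n}^{\tilde d}\to\infty$, then for every $\epsilon>0$ and all large $\mathbf n$,*
$$\mathbb P\{L_{\mathbf n}-L^*>\epsilon\}\le3e^{-c\epsilon\sqrt{s_{\mathbf n}}/2}.\tag{4.2}$$
*If in addition $\liminf m_{\mathbf n}/\widehat{\mathbf n}>0$, then $L_{\mathbf n}\to L^*$ with probability one.*

By Lemma 3.1, this has the following consequence.

**Corollary 4.1.** *Let $K$ be regular and let the field be strictly stationary. Suppose that $\alpha^*(t)\to0$, at any rate. More generally, suppose that the field is mixing in the ergodic-theoretic sense and $\alpha^*(t_0)<1/4$ for one $t_0$. Then the conclusions of Theorem 4.1 hold with $s_{\mathbf n}=m_{\mathbf n}$.*

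**Remark 4.1.** Theorem 4.1 of [18] uses the same kernels and bandwidths. It also requires strict stationarity, $\beta^*(t)=O(t^{-\theta})$ with $\theta>2N$, and densities satisfying $\sup|f_{\mathbf i,\mathbf j}(u,v)-f(u)f(v)|\le C$. Its set of missing sites is bounded, so that $m_{\mathbf n}/\widehat{\mathbf n}\to1$. It is thus a special case of Corollary 4.1. By Lemma 3.1, its mixing hypothesis forces $\beta^*(t)=0$ for large $t$, so it covers only fields with a finite range of dependence.

**Remark 4.2.** Moment inequalities are available under Assumption 2 [9,14]. Applied directly to the kernel estimate, they give powers of $(m_{\mathbf n}b_{\mathbf n}^{\tilde d})^{-1}$, which need not be summable. The right side of (4.1) does not involve the bandwidth. This is what allows $m_{\mathbf n}b_{\mathbf n}^{\tilde d}$ to diverge arbitrarily slowly.

For i.i.d. training pairs, the probability in (4.2) decays exponentially in $m_{\mathbf n}$ [12]. The next theorem shows that under Assumption 2 the square root is unavoidable.

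**Theorem 4.2.** *Fix $N,d,M,\nu$, a number $r\in(0,1)$ and a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$. There are a constant $C_1$ and a strictly stationary field, with i.i.d. uniform features and*
$$\rho^*(t)\le r/\omega(t/2)\qquad(t\ge1),$$
*having the following property. For every regular kernel, and all training sets and bandwidths with $b_{\mathbf n}\to0$ and $m_{\mathbf n}b_{\mathbf n}^{\tilde d}\to\infty$,*
$$\mathbb P\{L_{\mathbf n}-L^*>1/4\}\ge\tfrac12\exp\big(-C_1\omega(n)\sqrt{\widehat{\mathbf n}}\big)$$
*for all large $\mathbf n=(n,\dots,n)$.*

**Remark 4.3.** Take $\omega\equiv1$ and $\liminf m_{\mathbf n}/\widehat{\mathbf n}>0$. For this field, the two theorems show that $-\log\mathbb P\{L_{\mathbf n}-L^*>1/4\}$ has exact order $\sqrt{\widehat{\mathbf n}}$ along cubes, however small $r$ is. If instead $\omega\to\infty$, the field is strongly mixing. Within that class, the order is therefore optimal up to an arbitrarily slowly diverging factor. We do not claim optimality under Assumption 2′.

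## 5. Examples including comparison with the β-mixing case

Let $(U_{\mathbf i})$ be a stationary real Gaussian field whose spectral density lies between constants $0<a_1\le a_2<\infty$. Let $(X_{\mathbf i},Y_{\mathbf i})$ be any fixed measurable function of $U_{\mathbf i}$.

By the Kolmogorov–Rozanov theorem [13], the maximal correlation of two jointly Gaussian vectors is attained by linear forms. Take two such forms of unit variance on disjoint sets of sites, with correlation $\varrho\ge0$. Their sum and their difference have coefficient vectors of equal Euclidean length. Parseval's identity then gives $(1+\varrho)/(1-\varrho)\le a_2/a_1$. Hence
$$\rho^*(1)\le\frac{a_2-a_1}{a_2+a_1}<1,$$
and Theorem 4.1 applies. The following cases all lie outside the theorem of [18].

1. Let $X_{\mathbf i}=U_{\mathbf i}$, with labels obtained by thresholding. Take variance 1 and covariance $a|\mathbf i|^{-\theta}$ at lag $\mathbf i\ne\mathbf 0$, where $\theta>N$ and $0<a\sum_{\mathbf i\neq\mathbf 0}|\mathbf i|^{-\theta}<1$. The range of dependence is infinite, so the field is not β-mixing.
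2. Let $X_{\mathbf i}=U_{\mathbf i}$, with a spectral density that has a jump. Then the covariances are not even absolutely summable.
3. Let $X_{\mathbf i}$ be a quantized version of $U_{\mathbf i}$, as pixel intensities are. Then no density exists.

## 6. Application to the choice of the bandwidth

The bandwidths used in the numerical work of [18] come from cross-validation, whereas the theorem there concerns deterministic bandwidths. The following result covers every selection method that takes its values in a suitable interval.

**Theorem 6.1.** *Let Assumption 1 and either Assumption 2 or 2′ hold, and let $\liminf m_{\mathbf n}/\widehat{\mathbf n}>0$. Suppose that $K(\lambda x)\ge K(x)$ for all $x$ and $0<\lambda\le1$. If $0<a_{\mathbf n}\le a'_{\mathbf n}$ are deterministic, $a'_{\mathbf n}\to0$ and $\widehat{\mathbf n}a_{\mathbf n}^{\tilde d}\to\infty$, then for every law of $(X,Y)$,*
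$$\sup_{a_{\mathbf n}\le b\le a'_{\mathbf n}}L_{\mathbf n}(b)\to L^*\quad\text{with probability one.}$$

The Gaussian, Epanechnikov and moving window kernels satisfy the monotonicity condition. Under smoothness, (4.1) also gives the usual rate of the independent case, almost surely and without a logarithmic factor.

**Corollary 6.1.** *Let Assumptions 1 and 2 hold, and let $\liminf m_{\mathbf n}/\widehat{\mathbf n}>0$. Suppose that $K$ and $\mu$ have bounded supports and that the $\eta_k$ are Hölder continuous of order $\gamma\in(0,1]$. If $b_{\mathbf n}=\widehat{\mathbf n}^{-1/(2\gamma+\tilde d)}$, then $L_{\mathbf n}-L^*=O(\widehat{\mathbf n}^{-\gamma/(2\gamma+\tilde d)})$ with probability one.*

## 7. Proofs

We write $m=m_{\mathbf n}$ and $s=s_{\mathbf n}$.

### 7.1 Proof of Theorem 4.1 and Corollary 6.1

Let $\mathbb B=L^1(\mu)^{M+1}$ with norm $\|f\|_{\mathbb B}=\sum_k\int|f_k|\,d\mu$, and let $\eta=(\eta_k)_k$. If $g(x)$ maximizes $k\mapsto f_k(x)$, then, wherever $g\ne g^*$,
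$$\eta_{g^*}-\eta_g\le(\eta_{g^*}-f_{g^*})+(f_g-\eta_g)\le\sum_k|f_k-\eta_k| .$$
Integration gives the usual plug-in bound
$$0\le L(g)-L^*\le\|f-\eta\|_{\mathbb B}.\tag{7.1}$$
It applies to the rule (1.1) with $f=\widehat\eta_b$, where
$$\widehat\eta_{b,k}(x)=\frac1m\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\mathbb 1_{\{Y_{\mathbf i}=k\}}w_b(x,X_{(\mathbf i)}).$$

Define $\phi(u,y)\in\mathbb B$ by $\phi_k(u,y)=\mathbb 1_{\{y=k\}}w_b(\cdot,u)-T_b\eta_k$. Since $\sum_kT_b\eta_k=1$, Lemma 3.4(i) gives $\|\phi\|_{\mathbb B}\le\kappa+1\le2\kappa$. Also,
$$\|\widehat\eta_b-\eta\|_{\mathbb B}\le\Delta(b)+\frac1m\Big\|\sum_{\mathbf i\in\mathcal J_{\mathbf n}}\phi(Z_{\mathbf i})\Big\|_{\mathbb B}.$$

Fix $x$ and $E\subset\mathcal J_{\mathbf n}$. The variables $\phi_k(Z_{\mathbf i})(x)$ are centered, and
$$\mathbb E|\phi_k(Z_{\mathbf i})(x)|\le2T_b\eta_k(x),\qquad\mathrm{Var}\,\phi_k(Z_{\mathbf i})(x)\le\frac{\|K\|_\infty T_b\eta_k(x)}{q_b(x)} .$$
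By Lemma 3.3(i) and the Cauchy–Schwarz inequality,
$$\sum_k\mathbb E\Big|\sum_{\mathbf i\in E}\phi_k(Z_{\mathbf i})(x)\Big|\le m\min\Big\{2,\Big(\frac{(M+1)\Lambda\|K\|_\infty}{mq_b(x)}\Big)^{1/2}\Big\}.$$
Integrating in $x$ shows that the quantity $\Gamma$ of Lemma 3.3(ii) is at most $C'mW(m,b)$, where $C'=\max\{2,((M+1)\Lambda\|K\|_\infty)^{1/2}\}$. That lemma now yields
$$\mathbb P\{\|\widehat\eta_b-\eta\|_{\mathbb B}>\Delta(b)+CW(m,b)+t\}\le3e^{-ct\sqrt s},\tag{7.2}$$
with $C=2p^NC'$ and $c=\sqrt{1-r}/(4\kappa p^{N/2})$. Together with (7.1), this proves (4.1).

Under the bandwidth conditions, Lemma 3.4 gives $\Delta(b_{\mathbf n})+CW(m,b_{\mathbf n})\to0$. Taking $t=\epsilon/2$ proves (4.2).

If $\liminf m/\widehat{\mathbf n}>0$, then $s$ is at least a constant multiple of $\widehat{\mathbf n}^{1/N}$ for large $\mathbf n$. The bound (4.2) is then $O(\widehat{\mathbf n}^{-2})$, and $\sum_{\mathbf n}\widehat{\mathbf n}^{-2}=(\sum_{n\ge1}n^{-2})^N<\infty$. The Borel–Cantelli lemma completes the proof of the theorem.

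In the setting of Corollary 6.1, the bounded support of $K$ and the Hölder condition give $\Delta(b)=O(b^\gamma)$. Lemma 3.4(iii) gives $W(m,b)=O((mb^{\tilde d})^{-1/2})$. Take $b=b_{\mathbf n}$ and $t=\widehat{\mathbf n}^{-\gamma/(2\gamma+\tilde d)}$ in (4.1). Since $t\sqrt m$ grows like a positive power of $\widehat{\mathbf n}$, the Borel–Cantelli lemma applies again. □

### 7.2 Proof of Theorem 4.2

*Construction.* Take three independent i.i.d. families indexed by $\mathbb Z^N$: uniform variables $X_{\mathbf i}$ on $[0,1]^d$, standard normal variables $\zeta_{\mathbf i}$, and standard exponential variables $\tau_{\mathbf j}$. Choose $A>0$ so large that
$$A^2\ge2^{N+7}/r,\qquad\sum_{\mathbf j}\exp\{-A(1+|\mathbf j|)^{N/2}\}\le1/12 .$$
Put $\psi(u)=A\,\omega(u)(1+u)^{N/2}$ and
$$V_{\mathbf i,\mathbf j}=4\Big(1-\frac{\psi(|\mathbf i-\mathbf j|)}{\tau_{\mathbf j}}\Big)_+,\qquad V_{\mathbf i}=\sup_{\mathbf j}V_{\mathbf i,\mathbf j},\qquad Y_{\mathbf i}=\mathbb 1_{\{\zeta_{\mathbf i}+V_{\mathbf i}>1\}}.$$
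The field $(X_{\mathbf i},Y_{\mathbf i})$ is strictly stationary. A single large $\tau_{\mathbf j}$ biases all the labels in a large cube around $\mathbf j$.

*The maximal correlation.* Let $E,E'$ be finite with $\mathrm{dist}(E,E')\ge t\ge1$. Let $f,f'$ be bounded, centered and of unit variance, and measurable with respect to $\mathcal B(E)$ and $\mathcal B(E')$. They are conditionally independent given $\tau=(\tau_{\mathbf j})$. Hence $\mathrm{cov}(f,f')=\mathrm{cov}(F,F')$, where $F=\mathbb E(f\mid\tau)$ and $F'=\mathbb E(f'\mid\tau)$.

For $v\in\mathbb R^E$, let $f_v$ be obtained from $f$ by replacing $V_E=(V_{\mathbf i})_{\mathbf i\in E}$ with $v$, and let $H(v)=\mathbb Ef_v$. Then $F=H(V_E)$. Differentiating the Gaussian density shows that $H$ is smooth, with bounded derivatives $H_{\mathbf i}(v)=\partial H/\partial v_{\mathbf i}=\mathbb E(\zeta_{\mathbf i}f_v)$. By Bessel's inequality, $\sum_{\mathbf i}H_{\mathbf i}(v)^2\le\mathbb Ef_v^2$. Therefore
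$$\mathbb E\sum_{\mathbf i\in E}H_{\mathbf i}(V_E)^2\le1.\tag{7.3}$$

Let $\Omega_{\mathbf i,\mathbf j}=\{V_{\mathbf i,\mathbf j}>\sup_{\mathbf j'\ne\mathbf j}V_{\mathbf i,\mathbf j'}\}$. For fixed $\mathbf i$ these events are disjoint, and on $\Omega_{\mathbf i,\mathbf j}$ we have $\psi(|\mathbf i-\mathbf j|)<\tau_{\mathbf j}$. As a function of $\tau_{\mathbf j}$ alone, $F$ is Lipschitz, with almost everywhere derivative
$$\partial_{\mathbf j}F=\sum_{\mathbf i\in E}H_{\mathbf i}(V_E)\,\frac{4\psi(|\mathbf i-\mathbf j|)}{\tau_{\mathbf j}^2}\,\mathbb 1_{\Omega_{\mathbf i,\mathbf j}} .$$

Suppose $\mathrm{dist}(\mathbf j,E)\ge u$. In every nonzero term, the fraction is at most $4/\tau_{\mathbf j}$, and
$$1+|\mathbf i-\mathbf j|<\{\tau_{\mathbf j}/(A\omega(u))\}^{2/N}.$$
So there are at most $2^N\tau_{\mathbf j}^2/(A\omega(u))^2$ nonzero terms. The Cauchy–Schwarz inequality gives
$$(\partial_{\mathbf j}F)^2\le\frac{2^{N+4}}{A^2\omega(u)^2}\sum_{\mathbf i\in E}H_{\mathbf i}(V_E)^2\,\mathbb 1_{\Omega_{\mathbf i,\mathbf j}} .$$
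By disjointness and (7.3),
$$\sum_{\mathbf j:\,\mathrm{dist}(\mathbf j,E)\ge u}\|\partial_{\mathbf j}F\|_2^2\le\frac{2^{N+4}}{A^2\omega(u)^2}\qquad(u\ge0).\tag{7.4}$$
The same bound holds for $F'$ and $E'$.

Enumerate the sites as $\mathbf j_1,\mathbf j_2,\dots$. Let $D_k,D'_k$ be the martingale differences of $F,F'$ for the filtration $\mathcal G_k=\sigma(\tau_{\mathbf j_1},\dots,\tau_{\mathbf j_k})$. If $\mathbb E_k$ denotes integration over $\tau_{\mathbf j_k}$ only, then $D_k=\mathbb E(F-\mathbb E_kF\mid\mathcal G_k)$.

The Poincaré inequality for the exponential law [3, Lemma 2.1] states that $\mathrm{Var}\,h(\tau_{\mathbf 0})\le4\mathbb E h'(\tau_{\mathbf 0})^2$ for Lipschitz $h$. Hence $\|D_k\|_2\le2\|\partial_{\mathbf j_k}F\|_2$, and likewise for $D_k'$. It follows that
$$|\mathrm{cov}(F,F')|=\Big|\sum_k\mathbb ED_kD'_k\Big|\le4\sum_{\mathbf j}\|\partial_{\mathbf j}F\|_2\|\partial_{\mathbf j}F'\|_2 .$$
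Every site is at distance at least $t/2$ from $E$ or from $E'$. Split the sum accordingly. In each part, use the Cauchy–Schwarz inequality and (7.4), with $u=t/2$ for one factor and $u=0$ for the other. This gives
$$|\mathrm{cov}(f,f')|\le\frac{2^{N+7}}{A^2\omega(0)\,\omega(t/2)}\le\frac r{\omega(t/2)} .$$
Bounded variables are dense in $L^2$, so the bound on $\rho^*(t)$ is proved.

*The probability of failure.* By the choice of $A$,
$$\pi_1:=\mathbb P(Y=1)\le\mathbb P(\zeta_{\mathbf 0}>1)+\sum_{\mathbf j}e^{-\psi(|\mathbf j|)}\le\frac16+\frac1{12}=\frac14 .$$
The labels are independent of the features, and $g_{\mathbf n}=g_{\mathbf n,b_{\mathbf n}}$ takes only the values 0 and 1. Therefore
$$L_{\mathbf n}-L^*=(1-2\pi_1)\,\mu\{g_{\mathbf n}=1\}\ge\tfrac12\,\mu\{g_{\mathbf n}=1\}.\tag{7.5}$$

Let $\tilde g_{\mathbf n}$ be the rule trained on the same features with the labels $\tilde Y_{\mathbf i}=\mathbb 1_{\{\zeta_{\mathbf i}>-1\}}$. The field $(X_{\mathbf i},\tilde Y_{\mathbf i})$ is i.i.d., and $\tilde\pi_1:=\mathbb P(\tilde Y_{\mathbf 0}=1)>1/2$. For this field, the excess risk of $\tilde g_{\mathbf n}$ is $(2\tilde\pi_1-1)\mu\{\tilde g_{\mathbf n}=0\}$. By (4.2), the event $\{\mu\{\tilde g_{\mathbf n}=1\}>1/2\}$ thus has probability at least $1/2$ for large $n$.

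This event is independent of $\{\tau_{\mathbf 0}\ge2\psi(n)\}$. On the latter, every $\mathbf i\in\mathcal I_{\mathbf n}$ has $V_{\mathbf i}\ge2$ and hence $Y_{\mathbf i}\ge\tilde Y_{\mathbf i}$, so that $g_{\mathbf n}\ge\tilde g_{\mathbf n}$. By (7.5),
$$\mathbb P\{L_{\mathbf n}-L^*>1/4\}\ge\tfrac12e^{-2\psi(n)}\ge\tfrac12\exp\big(-2^{1+N/2}A\,\omega(n)\sqrt{\widehat{\mathbf n}}\big).\qquad\square$$

### 7.3 Proof of Theorem 6.1

Fix $\epsilon>0$ and write $a=a_{\mathbf n}$, $a'=a'_{\mathbf n}$. Both $K_b$ and $q_b$ are nondecreasing in $b$. In particular, $W(m,b)\le W(m,a)$ for $b\ge a$. The set $S=\{x:mq_a(x)\ge1\}$ satisfies $\mu(S^c)\le W(m,a)$. On $[a,a']$, the function
$$\Psi(b)=\int_S\log(q_b/q_a)\,d\mu$$
is nondecreasing, with values in $[0,\log(1+m\|K\|_\infty)]$. The nonempty sets $\{b:j\epsilon\le\Psi(b)<(j+1)\epsilon\}$ therefore partition $[a,a']$ into at most $1+\epsilon^{-1}\log(1+m\|K\|_\infty)$ deterministic intervals.

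Fix one such interval $I$ and a point $b_I\in I$. Let $K^+,q^+$ be the pointwise suprema of $K_b,q_b$ over $b\in I$, and let $K^-,q^-$ be the infima. These are monotone limits along sequences in $I$. By bounded convergence, $q^\pm(x)=\mathbb EK^\pm(x-X)$ and $\int_S\log(q^+/q^-)\,d\mu\le\epsilon$. Since $1-z\le-\log z$,
$$\theta:=\int(1-q^-/q^+)\,d\mu\le\epsilon+W(m,a).$$
Define
$$h(u)=\int\frac{(K^+-K^-)(x-u)}{q^+(x)}\,\mu(dx).$$
Fatou's lemma and Lemma 3.4(i) give $0\le h\le\kappa$, and Fubini's theorem gives $\mathbb Eh(X)=\theta$.

For $b\in I$, the scores $f_b=(q_b/q^+)\widehat\eta_b$ define the same rule as $\widehat\eta_b$. They satisfy
$$\|f_b-f_{b_I}\|_{\mathbb B}\le\frac1m\sum_{\mathbf i\in\mathcal J_{\mathbf n}}h(X_{(\mathbf i)}),\qquad\|f_{b_I}-\eta\|_{\mathbb B}\le\|\widehat\eta_{b_I}-\eta\|_{\mathbb B}+\theta .$$
Apply (7.2) at $b_I$ with $t=\epsilon$. Apply also Lemma 3.3(ii), with $t=\epsilon$, to the real function $h-\theta$, for which $\Gamma\le\kappa\sqrt{\Lambda m}$ by Lemma 3.3(i). By (7.1), outside an event of probability at most $6e^{-c\epsilon\sqrt s}$,
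$$\sup_{b\in I}L_{\mathbf n}(b)-L^*\le4\epsilon+\sup_{0<b\le a'}\Delta(b)+(C+2)W(m,a)+2p^N\kappa\sqrt{\Lambda/m}.$$

The right side does not depend on $I$, and by Lemma 3.4 it is at most $5\epsilon$ for large $\mathbf n$. The union of the exceptional events over all the intervals has probability at most
$$6\{1+\epsilon^{-1}\log(1+m\|K\|_\infty)\}e^{-c\epsilon\sqrt s}=O(\widehat{\mathbf n}^{-2}).$$
The Borel–Cantelli lemma, applied along a sequence $\epsilon\downarrow0$, completes the proof. □
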